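# Minimax Conditional Quantile Forecasting over the Convex Hull of GARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression for a GARCH model is a non-convex problem, and the usual linear methods start from a parametric pilot fit or a long ARCH approximation. This paper replaces the model by its convex hull, the mixtures of GARCH recursions of orders at most $p$. The hull is infinite-dimensional and contains component and long-memory models. We study the squared relative errors, each capped at one, summed over $n$ successive one-step quantile forecasts. The intercepts are assumed bounded away from zero and infinity. The innovations have conditional second moment at most one and a fixed nonzero conditional quantile satisfying a margin condition. If the ARCH($\infty$) weights sum to at most one, then for each $p$ and all large $n$ the minimax error has exact order $(p\log n)^3$. A sequentially weighted quantile regression procedure attains it in polynomial time, without stationarity, mixing, identifiability or a pilot estimator. If the sum may exceed one by any fixed amount, the minimax error exceeds $n^\gamma$ for every $\gamma<1/3$. For strictly stationary FIGARCH and HYGARCH processes satisfying the margin condition, we also estimate the quantile given the infinite past at the rate $n^{-1/2}(\log n)^{3/2}$. This holds for every memory parameter in $(0,1)$ and needs no moments.

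## 1 Introduction

Forecasts of Value-at-Risk are commonly based on the conditional heteroscedastic models of Engle (1982) and Bollerslev (1986). In a GARCH model with both orders at most $p$,

$$x_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\omega+\sum_{i=1}^p\alpha_ix_{t-i}^2+\sum_{j=1}^p\beta_jh_{t-j}. \tag{1.1}$$

It is natural to estimate the conditional quantiles of $x_t$ with the check loss $\rho_\tau(x)=x\{\tau-I(x<0)\}$ of Koenker and Bassett (1978). The resulting criterion, studied by Lee and Noh (2013), is non-convex for two reasons: the square root and the recursion.

Zheng, Zhu, Li and Xiao (2016) removed the square root by the transformation $T(x)=x^2\operatorname{sgn}(x)$. They handled the recursion by inserting a Gaussian quasi-maximum likelihood fit of $h_t$. That fit is itself non-convex, and their theory needs a stationary, identifiable model of known orders with $E\eta_t^4<\infty$. The earlier method of Xiao and Koenker (2009), for linear GARCH, inserts a long ARCH approximation and relies on geometrically decaying weights. Later work treats nonstationary first-order models (Wang et al., 2022) and coefficients that vary with the quantile level (Zhu et al., 2023). In each case the recursion is parametric at a given quantile level.

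A single recursion is restrictive, because volatility appears to move on many time scales. Ding and Granger (1996) therefore mixed GARCH recursions, and Baillie, Bollerslev and Mikkelsen (1996) and Davidson (2004) introduced the FIGARCH and HYGARCH models, whose weights decay like $j^{-1-d}$. These models are harder to estimate. Robinson and Zaffaroni (2006) observed that dropping the presample changes $h_n$ by at least order $n^{-d}$, and their central limit theorem requires $d>1/2$.

We deal with both difficulties by passing to the convex hull of the recursions (1.1). After the transformation $T$, the check loss is convex on this hull. The question is how much accuracy is lost by working with so large a class.

We answer it for rolling one-step forecasts, under the conditions stated in Section 2. A root-$n$ parametric forecast accumulates squared relative error of order $\log n$. Over the hull, up to and including the integrated case, the minimax error has order $(p\log n)^3$, and it is attained in polynomial time. Both exponents are sharp. As soon as the persistence may exceed one, the minimax error grows polynomially. To our knowledge, no forecasting rate was previously available for this class, even for $p=1$.

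The closest work concerns linear systems with additive noise. Hazan, Singh and Zhang (2017) obtained a convex relaxation by approximating geometric sequences in a space of low dimension. Rashidinejad, Jiao and Russell (2020) proved polylogarithmic regret when the poles are real, and showed that order $n$ fixed filters are needed for arbitrary complex poles. Gao, Li and Wellner (2010) found entropy of order $|\log\varepsilon|^3$ for Laplace transforms, which anticipates our logarithmic exponent for $p=1$. Aggarwal (2026) gives sharp regret bounds for infinite-memory logistic models with exogenous inputs.

Two further ideas are needed for GARCH. First, the noise is multiplicative, so the proper regression weights are the unknown quantiles themselves. We show that a procedure can safely use its own earlier forecasts as weights, whatever the behaviour of the regressors. Second, GARCH recursions do have complex poles. Nonnegativity of the $\beta_j$ confines those near the unit circle to sectors at the roots of unity, a phenomenon known for stochastic matrices (Karpelevich, 1951). There are about $p^2$ sectors, with slopes of order up to $p$, and this produces the factor $p^3$.

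Section 2 presents the procedure and its error bounds. Section 3 shows that the rate is optimal, Section 4 treats persistence above one, and Section 5 concludes. Proofs are in the appendix. Throughout, $C$ and $c_0$ are positive absolute constants that may change between occurrences, and $O_P$ and $o_P$ are stochastic orders.

## 2 The Proposed Sequential Conditional Quantile Estimation Procedure

Consider recursions (1.1) for $t\ge1$ with nonnegative coefficients, $\sum_j\beta_j\le1$, and arbitrary nonnegative starting values. A *mixture of order $p$* is an integral of such recursions, all driven by the same returns, with respect to a positive measure on coefficients and starting values. When it is finite, the model takes the form

$$x_t=\sqrt{h_t}\,\eta_t,\qquad h_t=a_t+\sum_{j=1}^{t-1}c_jx_{t-j}^2,\qquad t\ge1. \tag{2.1}$$

The intercept $a_t$ includes the effect of the unobserved presample. We call $\sum_jc_j$ the *persistence*. It equals one for integrated GARCH.

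For example, the FIGARCH$(0,d,0)$ weights, generated by $1-(1-z)^d$, are

$$\pi_j=\int_0^1\beta^{j-1}\mu_d(d\beta),\qquad \mu_d(d\beta)=\frac{\sin\pi d}{\pi}\,\beta^{-d}(1-\beta)^d\,d\beta. \tag{2.2}$$

Given its infinite presample, this model is a mixture of order one with persistence one.

Let $\{x_t\}$ be adapted to a filtration $\{\mathcal F_t\}$, with $(a,c)$ being $\mathcal F_0$-measurable. We treat a positive quantile. For a negative one, replace $(x_t,\tau)$ by $(-x_t,1-\tau)$.

**Assumption 1.** There are constants $b>0$ and $0<f\le1$ such that $G_t(s)=P\{T(\eta_t)\le sb\mid\mathcal F_{t-1}\}$ satisfies
$$\operatorname{sgn}(s-1)\{G_t(s)-\tau\}\ge f\min(|s-1|,1),\qquad s\ge0,\ t\ge1.$$

This margin condition holds for some $f$ if the $\eta_t$ are i.i.d. and their density is continuous and positive at a positive $\tau$th quantile. It implies that the conditional $\tau$th quantiles of $y_t=T(x_t)$ and $x_t$ are $q_t=bh_t$ and $Q_t=\sqrt{q_t}$.

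A forecast $\widehat Q_t$ may depend on $x_1,\dots,x_{t-1}$, the horizon $n$, and independent randomization. Its cumulative error is

$$R_n=\sum_{t=1}^n\min\big\{1,(\widehat Q_t/Q_t-1)^2\big\}.$$

We next construct the parameter set. Fix $A\ge4$ and put

$$\delta=n^{-A-2},\qquad L_0=\lceil(\log n)^2\rceil,\qquad m_0=\lceil60p(A+6)\log n\rceil.$$

Let $\mathcal Z_p$ be the set of roots of unity of order at most $p$. Let $\mathcal E\subset\mathbb R^n$ consist of the vectors that have the form

$$e_j=\sum_{\zeta\in\mathcal Z_p}\zeta^jP_\zeta(j)$$

on each block $2^kL_0\le j<2^{k+1}L_0$, $k\ge0$. The $P_\zeta$ are polynomials of degree at most $m_0$ that may depend on the block, and entries with $j<L_0$ are unrestricted. For $p=1$ these vectors are piecewise polynomials. Since $|\mathcal Z_p|\le p^2$, we have $\dim\mathcal E\le CAp^3(\log n)^2$. Define

$$\Theta=\{\theta=(a',c')\in\mathcal E\times\mathcal E:\text{ all entries lie in }[\delta,3n^A]\},\qquad g_t(\theta)=a'_t+\sum_{j<t}c'_jx_{t-j}^2. \tag{2.3}$$

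Fix $0<\lambda\le f/8000$. For $t=1,\dots,n$, proceed as follows.

- *Step 1 (Weighted criterion).* Using the earlier forecasts as weights, form
$$\mathcal L_t(\theta)=\sum_{s<t}\rho_\tau\{y_s-g_s(\theta)\}/\widehat q_s.$$
- *Step 2 (Averaging).* Let $\Pi_t$ have density proportional to $\exp\{-\lambda\mathcal L_t(\theta)\}$ on $\Theta$, and let $\bar g_t=\int g_t\,d\Pi_t$. Compute any $\widehat q_t$ with $|\widehat q_t/\bar g_t-1|\le n^{-1/2}$.
- *Step 3 (Inverse transformation).* Report $\widehat Q_t=\sqrt{\widehat q_t}$.

The distribution $\Pi_t$ is a quasi-posterior in the sense of Chernozhukov and Hong (2003). It is log-concave, so Step 2 can be carried out by sampling.

The first result applies to any linear quantile model with positive fitted values.

**Theorem 1.** *Let $x_t=\sqrt{h_t}\eta_t$, where $h_t>0$ is $\mathcal F_{t-1}$-measurable, and suppose that Assumption 1 holds and $n\ge32/f$. Run Steps 1–3 with any convex body $\Theta$ and any $\mathcal F_{t-1}$-measurable linear functions $g_t$ such that $0<\max_\Theta g_t\le\Lambda\min_\Theta g_t$ for some constant $\Lambda$.*

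*Let $B\subset\Theta$ be compact, with $\operatorname{vol}(B)\ge e^{-H}\operatorname{vol}(\Theta)$. Let $N\le n$ be the last time up to which $\sup_{\theta\in B}|g_t(\theta)-q_t|\le q_t/n$ has always held. Then*
$$ER_N\le\frac{128(H+1)}{\lambda f}.$$

The bound involves neither $\Lambda$ nor any moment or eigenvalue of the design. The reason is that $g_t/\bar g_t$ is positive and log-concave with mean one under $\Pi_t$, so its exponential moments near zero are bounded automatically. The argument builds on the analysis of exponential weights (Audibert, 2009) and universal portfolios (Cover, 1991; Blum and Kalai, 1999; Kalai and Vempala, 2002).

Fix $\tau$, $f$ and $K\ge1$. Let $\mathcal M(p,\kappa)$ be the class of processes (2.1) such that:

1. $(a,c)$ is a nonrandom mixture of order $p$, with $K^{-1}\le a_t\le K$ and $\sum_jc_j\le\kappa$;
2. Assumption 1 holds with $K^{-1}\le b\le K$;
3. $E(\eta_t^2\mid\mathcal F_{t-1})\le1$.

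**Theorem 2.** *Use (2.3) with $A=4$ and $\lambda=f/8000$. For $n\ge n_0(p,K,f)$,*
$$\sup_{\mathcal M(p,1)}ER_n\le Cf^{-2}(p\log n)^3.$$
*The same bound holds for a randomized implementation that uses a number of arithmetic operations polynomial in $n$.*

The supremum includes zero coefficients, common roots, integrated models, and components with arbitrarily long memory. For a single fixed process, the moment and persistence restrictions can be replaced by polynomial growth.

**Corollary 1.** *Suppose that Assumption 1 holds, $\sum_{t\le n}x_t^2=o_P(n^A)$, and $h_t$ is finite and has one of the following forms:*

1. *a mixture of order $p$ with $\inf_ta_t>0$;*
2. *a GARCH recursion of any orders, with $\omega>0$ and $\sum_j\beta_j<1$;*
3. *$h_t=\omega+\sum_{j\ge1}c_jx_{t-j}^2$, where $\omega>0$, $c_j\ge0$ and $\sum_jc_jz^j=F_0(z)+F_1(z)(1-z)^d$. Here $0<d<1$, the $F_i$ are real rational functions without poles in $|z|\le1$, and $F_1(1)\ne0$.*

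*Then the procedure based on (2.3) has $R_n=O_P\{(\log n)^3\}$. In cases 2 and 3 it may be run with $p=1$.*

Case 3 covers FIGARCH and HYGARCH models of all orders. The growth condition holds for a stationary process with $E|x_t|^{2r}<\infty$ for some $r\in(1/A,1]$.

Under stationarity we also obtain a rate at a prescribed date. For $k=1,\dots,n$, run the procedure with $\widehat q_t=\bar g_t$ on the last $k-1$ of the observations $x_1,\dots,x_n$. Let $\widetilde Q_{n+1}$ be the median of the resulting $n$ forecasts of $Q_{n+1}$.

**Corollary 2.** *If the conditions of Corollary 1 hold and $\{(x_t,h_t):t\in\mathbb Z\}$ is strictly stationary, then*
$$\widetilde Q_{n+1}/Q_{n+1}-1=O_P\{n^{-1/2}(\log n)^{3/2}\}.$$
*In case 3 the growth condition is then automatic with $A=4$, so no moment condition is needed.*

For $d<1/2$, this error is smaller than that of the filter which knows the true parameters but sets the presample to zero. The procedure learns the effect of the presample as part of $a_t$.

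## 3 Optimality of the Rate

Define the minimax error
$$\mathcal R_n(p,\kappa)=\inf\sup_{\mathcal M(p,\kappa)}ER_n,$$
where the infimum is over all forecasting rules. In this section and the next, $1/2<\tau<1$, $f\le f_\tau$ and $K\ge K_\tau$. The positive constants $f_\tau$ and $K_\tau$ depend only on $\tau$, and ensure that the class contains the innovation laws used in the proofs.

**Theorem 3.** *For every $p\ge1$ and $n\ge n_0(p,K,f)$,*
$$c_0(p\log n)^3\le\mathcal R_n(p,1)\le Cf^{-2}(p\log n)^3.$$
*The lower bound already holds for i.i.d. standard normal innovations, $a_t\equiv1$, and persistence at most $1/4$.*

Thus integrated dynamics, heavy tails and an unknown presample do not change the order of the error. Nor would knowledge of the innovation law allow a likelihood method to improve that order.

## 4 Beyond the Integrated Case

**Theorem 4.** *For every $p\ge1$, $\kappa>1$ and $0<\gamma<1/3$, we have $\mathcal R_n(p,\kappa)\ge n^\gamma$ for all large $n$. This already holds for mixtures of order one with $a_t\equiv1$ and i.i.d. innovations having a known symmetric law, which depends on $n$ and has a small atom at zero.*

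By Theorems 2 and 4, the minimax error is polylogarithmic if and only if $\kappa\le1$. Above one, volatility can rise exponentially and then collapse. Successive collapses expose different components whose coefficients were too small to be detected earlier.

## 5 Conclusion and Discussion

The transformation of Zheng et al. (2016), combined with mixing, makes GARCH quantile forecasting a convex problem. Over $\mathcal M(p,1)$, the resulting cumulative error has order $(p\log n)^3$, and no method has a smaller order.

For a correctly specified regular GARCH model, our bound exceeds the parametric one by logarithmic factors, and we give no limiting distribution. The procedure uses the horizon $n$ and a lower bound for $f$. Its constants were chosen to keep the proofs short and are too conservative for practice; no numerical study is reported. We have not determined whether the single-date rate in Corollary 2 is sharp, or the exact order of $\mathcal R_n(p,\kappa)$ for $\kappa>1$.

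## Appendix: Technical Details

Lemmas A.1 and A.2 serve the upper bounds, and Lemmas A.3 and A.4 the lower bounds. Constants in $O(\cdot)$ depend only on $p$, except in the proofs of the corollaries.

Call $\beta(z)=\sum_{j=1}^p\beta_jz^j$ *admissible* if all $\beta_j\ge0$ and $\beta(1)\le1$. Write $\{1-\beta(z)\}^{-1}=\sum_{j\ge0}u_jz^j$, with $u_j=0$ for $j<0$. By induction, $0\le u_j\le1$. Solving (1.1) gives (2.1) with

$$a_t=\omega\sum_{j<t}u_j+\sum_{s=1}^p\iota_su_{t-s},\qquad c_j=\sum_{i=1}^p\alpha_iu_{j-i}, \tag{A.1}$$

where $\iota_s\ge0$ collects the presample terms entering at time $s$.

**Lemma A.1.** *There is $\varepsilon_0=\varepsilon_0(p)>0$ such that, uniformly over admissible $\beta$,*
$$u_j=\sum_lC_l\,\zeta_l^{-j}e^{-jw_l}+O(e^{-\varepsilon_0j/2}),\qquad j\ge0.$$
*The sum has at most $p$ terms, with $|C_l|\le2$, $\zeta_l\in\mathcal Z_p$ and $|w_l|\le2p\operatorname{Re}w_l$.*

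*Proof.* All roots of $1-\beta(z)$ have modulus at least one. Let $z=e^{s+i\phi}$ be a root with $0\le s\le\varepsilon_0$. Then $\sum_j\beta_je^{js}\ge1$, and taking real parts gives
$$\sum_j\beta_je^{js}(1-\cos j\phi)\le e^{ps}-1.$$
Some $k\le p$ has $\beta_ke^{ks}\ge1/p$, so $1-\cos k\phi=O(s)$. Hence $z=\zeta e^w$ with $\zeta\in\mathcal Z_p$ and $|w|=O(\sqrt{\varepsilon_0})$.

Put $v=1-\beta(\zeta)=1-\beta(1)+\sum_j\beta_j(1-\zeta^j)$. Since $|1-\zeta^j|\le p\operatorname{Re}(1-\zeta^j)$,
$$|v|\le1-\beta(1)+\sum_j\beta_j|1-\zeta^j|\le p\operatorname{Re}v. \tag{A.2}$$
Also $v=\beta(z)-\beta(\zeta)=w\zeta\beta'(\zeta)+O(|w|^2)=O(|w|)$. By (A.2), it follows that $\zeta\beta'(\zeta)=\beta'(1)+O(|w|)$, where $\beta'(1)\ge\beta(1)\ge e^{-ps}$. Therefore
$$v=w\beta'(1)\{1+O(|w|)\},\qquad z\beta'(z)=\beta'(1)+O(|w|).$$
For small $\varepsilon_0$, the first relation and (A.2) give $|w|\le2p\operatorname{Re}w$. The second gives $|z\beta'(z)|\ge1/2$, so the root is simple.

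Choose $\log R\in[\varepsilon_0/2,\varepsilon_0]$ at distance at least $\varepsilon_0/(8p)$ from $\log|z_l|$ for every root $z_l$. Then $1-\beta(z)=\prod_l(1-z/z_l)$ is uniformly bounded away from zero on $|z|=R$. The residue theorem yields
$$u_j=\sum_{|z_l|<R}\frac{z_l^{-j}}{z_l\beta'(z_l)}+O(R^{-j}).\qquad\square$$

**Lemma A.2.** *For $n\ge n_0(p,A)$ and every mixture of order $p$, the vectors $(a_j)_{j\le n}$ and $(c_j)_{j\le n}$ are within $n^{-A-4}\sum_{j\le p}(a_j+c_j)$ of $\mathcal E$ in the maximum norm.*

*Proof.* Put $\ell=(A+6)\log n$. Fix $L\ge L_0$, and consider $e^{-jw}$ on $L/2\le j\le2L$, where $|w|\le2p\operatorname{Re}w$.

If $L\operatorname{Re}w\ge2\ell$, this function has modulus at most $e^{-\ell}$. Otherwise $|jw|\le8p\ell$. Since $\operatorname{Re}w\ge0$, its Taylor polynomial of degree $m_0-1$ then has error at most
$$(8p\ell)^{m_0}/m_0!\le(8ep\ell/m_0)^{m_0}\le e^{-\ell}.$$
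By Lemma A.1, for large $n$ the sequence $u_j$ is within $n^{-A-5}$ of some $\sum_\zeta\zeta^jP_\zeta(j)$ on this range, with degrees below $m_0$.

Real parts and shifts preserve this form, and partial summation raises degrees by at most one. Thus $(u_{j-i})_{j\le n}$, for $i\le p$, and $(\sum_{j<t}u_j)_{t\le n}$ are within $n^{-A-4}$ of $\mathcal E$.

In (A.1), $\omega+\sum_s\iota_s\le\sum_{j\le p}a_j$ and $\sum_i\alpha_i\le\sum_{j\le p}c_j$, because $u_0=1$. This proves the claim for one recursion. Distance to $\mathcal E$ is a seminorm, so integration proves it for mixtures. $\square$

The next lemma is a version of the standard mutual information bound for cumulative risk; see Haussler and Opper (1997).

**Lemma A.3.** *Let $\xi$ be a random parameter and $x_t=\sqrt{h_t(\xi)}\eta_t$, with $\eta_t$ i.i.d., independent of $\xi$, and satisfying Assumption 1. Suppose that $1/2\le h_t(\xi)/h_t^\circ\le2$ for a function $h_t^\circ$ of $x_1,\dots,x_{t-1}$. Suppose also that the Kullback–Leibler divergence between the laws of $\sqrt h\,\eta_t$ and $\sqrt{h'}\eta_t$ is at most $\Gamma\log^2(h/h')$ when $1/4\le h/h'\le4$. Then every forecasting rule satisfies*
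$$I(\xi;x_1,\dots,x_n)\le16\Gamma\,ER_n.$$

*Proof.* Condition on any randomization. Let $\widehat h_t^{1/2}$ be the projection of $\widehat Q_t/\sqrt b$ onto $[(h_t^\circ/2)^{1/2},(2h_t^\circ)^{1/2}]$. Then $(\widehat h_t/h_t)^{1/2}\in[1/2,2]$, and
$$|\log(\widehat h_t/h_t)|\le4|(\widehat h_t/h_t)^{1/2}-1|\le4\min\{1,|\widehat Q_t/Q_t-1|\}.$$
Let $\widehat P$ be the law of the process with volatility functions $\widehat h_t$. The mutual information is at most the average divergence of the law given $\xi$ from $\widehat P$. The chain rule completes the proof. $\square$

**Lemma A.4.** *For integers $m\ge m_1(p)$ there are $J\ge c_0p^3m^2$ complex numbers $\chi_1,\dots,\chi_J$, with $J=O(m^2)$, such that:*

1. *$|\chi_i|\le\exp(-e^{-2m}/p)$;*
2. *$\beta^{(i)}(1/\chi_i)=1$ for an admissible $\beta^{(i)}$ with $1-\beta^{(i)}(1)\ge e^{-2m}/2$;*
3. *$\sum_{j\ge0}\big(\sum_i\nu_i\operatorname{Re}\chi_i^j\big)^2\ge e^{-204m}\|\nu\|^2$ for every $\nu\in\mathbb R^J$.*

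*Proof.* Let $r$ range over $\exp\{-m-l/(pm)\}$, $l=1,\dots,pm^2$. If $p<8$, take $\zeta=1$ and $w=r$. If $p\ge8$, take $w=r(16/p-i)$, and let $\zeta$ range over the roots of unity in the upper half-plane whose orders lie in $(p/2,p]$. There are at least $c_0p^2$ such roots, since the sum of Euler's function up to $p$ is asymptotic to $3p^2/\pi^2$.

The $\chi_i$ are the numbers $(\zeta e^w)^{-1}$. Their number is as claimed, and property 1 is immediate.

For $p<8$, property 2 holds with $\beta(z)=e^{-r}z$. For $p\ge8$, let $\zeta$ have order $k$ and choose $1\le j<k$ with $\zeta^j=e^{2\pi i/k}$. Solve
$$\beta_ke^{kw}+\beta_je^{2\pi i/k+jw}=1$$
for real $\beta_k$ and $\beta_j$. At $w=0$ this real linear system is nonsingular, with solution $(1,0)$. Expanding its imaginary and real parts gives
$$\beta_j=\frac{kr}{\sin(2\pi/k)}+O(r^2),\qquad1-\beta_k-\beta_j=kr\{16/p-\tan(\pi/k)\}+O(r^2).$$
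Since $\tan(\pi/k)\le8/p$, both coefficients are positive and $1-\beta_k-\beta_j\ge r$ for large $m$. This proves property 2.

For property 3, let $\mathcal X$ consist of the $\chi_i$ and their conjugates. By the classical Blaschke product formula for Szegő kernels, the $\ell^2$ distance from $(\chi^j)_{j\ge0}$ to the span of the sequences belonging to the other points of $\mathcal X$ is
$$(1-|\chi|^2)^{-1/2}\prod_{\chi'\ne\chi}\varrho(\chi,\chi'),\qquad\varrho(\chi,\chi')=\frac{|\chi-\chi'|}{|1-\chi\overline{\chi'}|}.$$
For points near different roots of unity, $1-\varrho^2=(1-|\chi|^2)(1-|\chi'|^2)/|1-\chi\overline{\chi'}|^2=O(e^{-2m})$. For points near the same root whose indices differ by $l$, we have $\varrho=\{1+O(e^{-m})\}|w-w'|/|w+\overline{w'}|$, and
$$\frac{|w+\overline{w'}|^2}{|w-w'|^2}=1+\frac{(\operatorname{Re}w/|w|)^2}{\sinh^2\{l/(2pm)\}}\le1+\frac{(32m)^2}{l^2}.$$
Each $l\ge1$ occurs at most twice, and $\prod_{l\ge1}(1+x^2/l^2)\le e^{\pi x}$ for $x>0$. There are $O(m^2)$ factors in all, so the distance is at least $\{1-o(1)\}e^{-32\pi m}\ge e^{-101m}$.

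The sequence in property 3 therefore has norm at least $e^{-101m}\max_i|\nu_i|/2$. This is at least $e^{-102m}\|\nu\|$ for large $m$. $\square$

**Proof of Theorem 1.** Include any independent randomization in $\mathcal F_0$. Put
$$r_t=q_t/\bar g_t,\qquad\Delta_t=\frac{(r_t-1)^2}{r_t+1},\qquad\lambda_t=\lambda\bar g_t/\widehat q_t\in[\lambda/2,2\lambda],$$
$$M_t=-\log\int\exp\Big[-\frac{\lambda}{\widehat q_t}\{\rho_\tau(y_t-g_t)-\rho_\tau(y_t-q_t)\}\Big]d\Pi_t.$$
We bound $\sum_{t\le N}M_t$ from below and from above.

Under $\Pi_t$, the variable $U=g_t/\bar g_t$ is positive with mean one. It is log-concave, being a linear image of a log-concave distribution. Let $s_t=\int|U-1|\,d\Pi_t\le2$. Every log-concave variable $X$ satisfies $(E|X|^k)^{1/k}\le2kE|X|$ for integers $k\ge1$ (Lovász and Vempala, 2007, Theorem 5.22).

The variable $W=\lambda_t\{\rho_\tau(y_t-g_t)-\rho_\tau(y_t-\bar g_t)\}/\bar g_t$ satisfies $|W|\le\lambda_t|U-1|$. Hence
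$$\int(e^{-W}-1+W)\,d\Pi_t\le\sum_{k\ge2}(2e\lambda_ts_t)^k\le60\lambda_t^2s_t^2.$$
Using $\log x\le x-1$, we obtain
$$M_t\ge\frac{\lambda_t}{\bar g_t}\int\{\rho_\tau(y_t-g_t)-\rho_\tau(y_t-q_t)\}\,d\Pi_t-60\lambda_t^2s_t^2. \tag{A.3}$$
For any $\mathcal F_{t-1}$-measurable $g\ge0$, Assumption 1 gives
$$E\{\rho_\tau(y_t-g)-\rho_\tau(y_t-q_t)\mid\mathcal F_{t-1}\}=q_t\int_1^{g/q_t}\{G_t(s)-\tau\}\,ds\ge\frac f2\,\frac{(g-q_t)^2}{g+q_t}. \tag{A.4}$$

By Jensen's inequality and the triangle inequality, $\int|U-r_t|\,d\Pi_t\ge\max(|r_t-1|,s_t/2)$. The Cauchy–Schwarz inequality then yields
$$\int\frac{(U-r_t)^2}{U+r_t}\,d\Pi_t\ge\frac{\max\{(r_t-1)^2,s_t^2/4\}}{1+r_t}\ge\max(\Delta_t,s_t^2/16). \tag{A.5}$$
The last step is immediate for $r_t\le3$, and uses $\Delta_t\ge1$ for $r_t>3$. Since $60\lambda_t\le f/64$, (A.3)–(A.5) imply
$$E(M_t\mid\mathcal F_{t-1})\ge\frac{\lambda_tf}4\Big(\Delta_t+\frac{s_t^2}{16}\Big)-60\lambda_t^2s_t^2\ge\frac{\lambda f}8\Delta_t. \tag{A.6}$$

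For the upper bound, the normalizing constants telescope:
$$\sum_{t\le N}M_t=-\log\int\exp\Big[-\sum_{t\le N}\frac\lambda{\widehat q_t}\{\rho_\tau(y_t-g_t)-\rho_\tau(y_t-q_t)\}\Big]d\Pi_1.$$
Restrict the integral to $B$. The Lipschitz property of $\rho_\tau$ and the inequality $r_t\le3+\Delta_t$ give
$$\sum_{t\le N}M_t\le H+\frac1n\sum_{t\le N}\lambda_tr_t\le H+6\lambda+\frac{2\lambda}n\sum_{t\le N}\Delta_t. \tag{A.7}$$

The event $\{N\ge t\}$ belongs to $\mathcal F_{t-1}$. On it, $U\le\Lambda$ and $r_t\le2\Lambda$, so $M_t$ and $\Delta_t$ are bounded. Taking expectations in (A.6) and (A.7), and using $2/n\le f/16$, gives
$$E\sum_{t\le N}\Delta_t\le16(H+6\lambda)/(\lambda f).$$

Finally, $(\sqrt{r_t}-1)^2\le\Delta_t$. If $\Delta_t\le1/4$, then $|\widehat Q_t/Q_t-1|\le2(n^{-1/2}+\Delta_t^{1/2})$. Otherwise $1\le4\Delta_t$. Thus $R_N\le8+8\sum_{t\le N}\Delta_t$, and the result follows. $\square$

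**Proof of Theorem 2.** We first allow any $A\ge4$. Suppose that the first $n$ entries of $ba$ and $bc$ lie in $[0,n^A]$, and that both vectors are within $\delta$ of $\mathcal E$. The space $\mathcal E$ contains the constants. Adding $2\delta$ to the approximations therefore gives a point $\theta^*\in\Theta$ within $3\delta$ of $b(a,c)$.

Take $B=\theta^*+\{\delta/(3n^A)\}(\Theta-\theta^*)$. Its points are within $4\delta$ of $b(a,c)$, and we may take
$$H=2\dim(\mathcal E)\log(3n^{2A+2})\le CA^2(p\log n)^3.$$
On the event
$$\Omega_n=\Big\{1+\sum_{s<t}x_s^2\le n^Aq_t\ \text{ for all }t\le n\Big\},$$
we have $\sup_B|g_t-q_t|\le4q_t/n^2$, so $N=n$. Theorem 1 applies with $\Lambda=3n^{2A+2}$ and gives
$$E\{R_nI(\Omega_n)\}\le CA^2(p\log n)^3/(\lambda f). \tag{A.8}$$

Now let $A=4$. By Lemma A.2, (A.8) holds throughout $\mathcal M(p,1)$ for large $n$. In this class $Eh_t\le K+\max_{s<t}Eh_s$, so $Ex_t^2\le Kt$. Also $q_t\ge K^{-2}$. Markov's inequality gives $P(\Omega_n^c)\le K^2(1+Kn^2)/n^4\le1/n$ for large $n$. Since $R_n\le n$, the error bound follows.

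For the computation, $\Theta$ has dimension at most $2n$. It contains a known ball of radius $n^4$ and has diameter at most $3n^4\sqrt{2n}$. Since $\widehat q_s\ge(\delta/2)(1+\sum_{u<s}x_u^2)$, the convex function $\mathcal L_t$ is $2n/\delta$-Lipschitz.

A density with a concave Lipschitz logarithm on such a body can be sampled to total variation error $\varepsilon$ in time polynomial in these quantities and $1/\varepsilon$ (Applegate and Kannan, 1991; Lovász and Vempala, 2007). Because $g_t/\bar g_t\le3n^{10}$, Hoeffding's inequality shows that polynomially many draws meet the tolerance in Step 2 with failure probability at most $n^{-2}$.

Replacing every failed value by $\bar g_t$ defines a procedure to which (A.8) applies. It coincides with the implemented one with probability at least $1-1/n$, so their expected errors differ by at most one. $\square$

**Proof of Theorem 3.** The upper bound is Theorem 2. For the lower bound, take standard normal innovations, which satisfy the conditions of the class when $f\le f_\tau$ and $K\ge K_\tau$. Apply Lemma A.4 with $m=\lfloor10^{-3}\log n\rfloor$, and put $\varepsilon=e^{-3m}$.

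*A family of mixtures.* The quotient
$$\frac{1-\beta^{(i)}(z)}{1-\chi_iz}=\sum_{l=0}^{p-1}P_{il}z^l$$
is a polynomial. Expanding the denominator shows that $|P_{il}|\le2$.

For $\xi\in[0,1]^J$, let component $i$ have feedback polynomial $\beta^{(i)}$, zero intercept and starting values, and coefficients
$$\alpha_{l+1}=\varepsilon(4+\xi_i\operatorname{Re}P_{il})\in[2\varepsilon,6\varepsilon].$$
Add the constant recursion $1$. The resulting mixture has $a_t\equiv1$ and
$$c_j(\xi)=c_j(0)+\xi'k_j,\qquad k_j=\varepsilon\big(\operatorname{Re}\chi_1^{j-1},\dots,\operatorname{Re}\chi_J^{j-1}\big)'.$$
We have $c_j(0)/2\le c_j(\xi)\le3c_j(0)/2$. Hence Lemma A.3 applies with $h_t^\circ=1+\sum_{j<t}c_j(0)x_{t-j}^2$ and $\Gamma=1$.

Both $\sum_jc_j(\xi)$ and $\sum_j\|k_j\|$ are $O(Je^{-m})$, and so are at most $1/4$ for large $n$. Moreover,
$$\sum_{j\le n/2}(\nu'k_j)^2\ge n^{-1/4}\|\nu\|^2,\qquad\nu\in\mathbb R^J. \tag{A.9}$$
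Indeed, by Lemma A.4 the full sum is at least $e^{-210m}\|\nu\|^2$, and its tail is smaller than any power of $n$ times $\|\nu\|^2$.

*Recovery of $\xi$.* Put $z_t=\sum_{j<t}k_jx_{t-j}^2$, $v_t=h_t(\eta_t^2-1)$ and $V=\sum_{t\le n}z_tz_t'$. Then $x_t^2-h_t^\circ=\xi'z_t+v_t$. When $V$ is invertible, the least squares estimator satisfies
$$\widehat\xi-\xi=V^{-1}\sum_tz_tv_t.$$
Since $(E\eta_t^8)^{1/4}<7/2$, Minkowski's inequality and induction give $(Eh_t^4)^{1/4}\le8$. Thus $v_t$ and $\|z_t\|$ have uniformly bounded fourth moments. The $v_t$ are martingale differences, so $E\|\sum_tz_tv_t\|^2\le Cn$.

To bound $V$ from below, define vectors $\psi_j$ by
$$\sum_j\psi_jz^j=\frac{\sum_jk_jz^j}{1-\sum_jc_j(\xi)z^j}.$$
Then $\sum_j\|\psi_j\|\le1$ and $z_t=\bar z_t+\sum_{s<t}\psi_{t-s}v_s$, where $\bar z_t=\sum_{j<t}\psi_j$. Since $k=\psi-c*\psi$ is a causal convolution, Young's inequality and (A.9) give
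$$\sum_{j\le n/2}(\nu'\psi_j)^2\ge\tfrac{16}{25}n^{-1/4}\|\nu\|^2.$$
Expanding $V$ yields
$$V=\sum_t\bar z_t\bar z_t'+\sum_sv_s^2\sum_{j\le n-s}\psi_j\psi_j'+\sum_sv_s(Y_s+Y_s'),$$
$$Y_s=\sum_{s<t\le n}\psi_{t-s}\Big(\bar z_t+\sum_{u<s}\psi_{t-u}v_u\Big)'.$$
Each $Y_s$ is $\mathcal F_{s-1}$-measurable, and its Frobenius norm has uniformly bounded fourth moment. The last sum in $V$ is therefore a martingale with expected squared norm at most $Cn$.

With probability tending to one, $\sum_{s\le n/2}v_s^2\ge\sum_{s\le n/2}(\eta_s^2-1)^2\ge n/2$. Hence the smallest eigenvalue of $V$ exceeds $n^{3/4}/4$ with probability tending to one. It follows that $\|\widehat\xi-\xi\|=O_P(n^{-1/4})$, uniformly in $\xi$.

*The information bound.* Let $n_1=\lfloor n^{1/5}\rfloor$, and draw $\xi$ uniformly from $\{1/n_1,2/n_1,\dots,1\}^J$. Rounding $\widehat\xi$ recovers $\xi$ with probability tending to one. Fano's inequality gives
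$$I(\xi;x_1,\dots,x_n)\ge\{1-o(1)\}J\log n_1-\log2\ge c_0(p\log n)^3.$$
Lemma A.3 completes the proof. $\square$

**Proof of Theorem 4.** We may assume $\kappa\le2$. Put $\alpha=(1+\kappa)/2$, $L=\lfloor n^{2/3}\rfloor$ and $J=\lceil n^\gamma\rceil$. Since $\gamma<1/3$ is arbitrary, it suffices to bound the error below by a fixed positive multiple of $J$.

*The innovations.* Let $e_t=\exp(\sigma W_t-\sigma^2/2)$, with $W_t$ i.i.d. standard normal. Fix $\sigma\le1$ so small that $\varsigma=\log\alpha-\sigma^2>0$ and $P(0.9\le e_t\le1.1)\ge0.95$. Set $\eta_t=\pm B_t\sqrt{e_t}$, with fair signs and Bernoulli variables satisfying $P(B_t=0)=1/L$, all independent. Then $E\eta_t^2\le1$.

With $\Phi$ the normal distribution function, $b=\exp(\sigma z-\sigma^2/2)$ for some $z\to\Phi^{-1}(2\tau-1)$, and
$$G_t(s)-\tau=\tfrac12(1-1/L)\{\Phi(z+\sigma^{-1}\log s)-\Phi(z)\}.$$
For large $n$, the conditions on the innovations thus hold with $f_\tau$ and $K_\tau$ independent of $\sigma$.

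*The mixtures.* For $i=1,\dots,J$, put
$$t_i=L+iL/J,\qquad\vartheta_i=5-2t_i/L\in[1,3],\qquad\varphi_i(j)=13L+t_i^2/L+\vartheta_ij.$$
Then $14L\le\varphi_i(0)\le17L$, and
$$\varphi_k(j)-\varphi_i(j)=\{(j-t_k)^2-(j-t_i)^2\}/L. \tag{A.10}$$
For $\xi$ uniform on $\{1,2\}^J$, define
$$h_t=1+\alpha x_{t-1}^2+\sum_i\xi_iv_{it},\qquad v_{it}=\sum_{j<t}e^{-\varphi_i(j)}x_{t-j}^2,\qquad x_0=0.$$
For large $n$ this is a mixture of order one with persistence at most $\kappa$. Let $h_t^\circ$ be the same expression with every $\xi_i=1$. Lemma A.3 applies with $\Gamma=1/(2\sigma^2)$.

The weights are nonincreasing in the lag, so
$$\alpha\eta_t^2h_t\le h_{t+1}\le(1+2\eta_t^2)h_t. \tag{A.11}$$
We have $E(\alpha e_t)^{-1}=e^{-\varsigma}$ and $E(1+2e_t)=3$. By Markov's inequality and a union bound, with probability tending to one every integer interval $S\subset[1,n]$ satisfies
$$\prod_{t\in S}\alpha e_t\ge n^{-3}e^{\varsigma|S|},\qquad\prod_{t\in S}(1+2e_t)\le n^33^{|S|}. \tag{A.12}$$

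*Each component dominates at some time.* Fix an integer $M\ge33/\varsigma$, and split the sample into windows of length $(M+4)L$. Say that the window starting at $s_0$ *exposes* $i$ if its only zeros of $B_t$ are at $s+1$ and $s+j-1$, for some integers $s$ and $j$ with
$$ML\le s-s_0<(M+1)L,\qquad|j-t_i|\le L/(4J).$$
There are at least $L^2/(4J)$ such pairs, each of probability at least $L^{-2}(1-1/L)^{(M+4)L}$. A window therefore exposes $i$ with probability of order at least $1/J$. There are order $n^{1/3}$ independent windows, so every $i$ is exposed with probability tending to one.

Consider a window exposing $i$, and assume (A.12). By (A.11), for large $n$,
$$x_s^2\ge e^{32L}h_{s_0},\qquad x_u^2\le n^3x_s^2\quad(s_0\le u\le s).$$
For $t>s$ write
$$v_{kt}=x_s^2e^{-\varphi_k(t-s)}Z_k(t),\qquad Z_k(t)=\sum_{u<t}e^{\vartheta_k(u-s)}x_u^2/x_s^2\ge1.$$
The terms with $u<s_0$ contribute at most $e^{\varphi_k(0)}h_{s_0}/x_s^2\le1$ to $Z_k(t)$. Those with $s_0\le u\le s$ contribute at most $2n^3$. Since $x_{s+1}=0$,
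$$h_{s+2}\le(e^{-32L}+6Jn^3e^{-14L})x_s^2\le e^{-13L}x_s^2.$$
As $j\le3L$, (A.11) and (A.12) show that the terms with $s+2\le u<s+j$ contribute at most $3Ln^3\,27^Le^{9L-13L}\le1$. Thus $1\le Z_k(s+j)\le3n^3$ for every $k$.

Together with (A.10), this gives
$$v_{i,s+j}\ge e^{6L},\qquad v_{k,s+j}/v_{i,s+j}\le3n^3\exp\{-L/(2J^2)\}\quad(k\ne i).$$
Here $L/J^2$ grows as a positive power of $n$, and $x_{s+j-1}=0$. Hence $v_{i,s+j}\ge0.99h^\circ_{s+j}$ for large $n$.

*The information bound.* Let $T_i$ be the first $t$ with $v_{it}\ge0.99h_t^\circ$. We have shown that $P(T_i\le n)\to1$, uniformly in $i$. The event $\{T_i=t\}$ depends only on earlier observations, so it is independent of $\eta_t$. On it, $\xi_i\le h_t/v_{it}\le\xi_i+0.03$.

Comparing $x_{T_i}^2/v_{i,T_i}$ with $3/2$ therefore recovers $\xi_i$ with error probability at most $0.1$ for large $n$. Independence of the $\xi_i$ and Fano's inequality give
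$$I(\xi;x_1,\dots,x_n)\ge\sum_iI(\xi_i;x_1,\dots,x_n)\ge J/3.$$
By Lemma A.3, $ER_n\ge\sigma^2J/24$. $\square$

**Proof of Corollary 1.** In each case $\inf_tq_t>0$, so the growth condition gives $P(\Omega_n)\to1$. We apply (A.8) conditionally on $\mathcal F_0$. It suffices to show that its hypotheses on $(a,c)$ hold almost surely for all large $n$.

In case 1, (A.1) gives $a_t=O(t)$ and $c_j=O(1)$, and Lemma A.2 supplies the approximation.

In the other cases, we claim that both sequences have the form
$$\int_{[0,1]}\beta^{j-1}\mu(d\beta)+O(r^j) \tag{A.13}$$
for a finite signed measure $\mu$ and some $r<1$. This is enough. Lemma A.2 applies to the positive and negative parts of $\mu$, and the remainder is within $O(r^{L_0})=o(\delta)$ of a vector supported on $j<L_0$.

In case 2, $u_j$ decays geometrically, so (A.13) follows from (A.1), with $\mu$ concentrated at one.

In case 3, choose $r_0\in(0,1)$ such that the Taylor coefficients of $F_0$ and $F_1$ are $O(r_0^{2j})$. Convolve those of $F_1$ with (2.2), and split the integral at $r_0$. For any $r\in(r_0,1)$ this gives
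$$c_j=-\int_{r_0}^1\beta^{j-1}F_1(1/\beta)\,\mu_d(d\beta)+O(r^j).$$
Thus (A.13) holds for $c$, and $c_j/\pi_j\to-F_1(1)>0$. Since $\pi_j\asymp j^{-1-d}$ and $h_1<\infty$,
$$Z:=\sum_{j\ge1}j^{-1-d}x_{1-j}^2<\infty. \tag{A.14}$$
Substitute the representation of $c_j$ into $a_t=\omega+\sum_{i\ge0}c_{t+i}x_{-i}^2$. This proves (A.13) for $a$, with the total variation and the remainder constant both bounded by a multiple of $1+Z$. $\square$

**Proof of Corollary 2.** By stationarity, the relative error of the forecast based on the last $k-1$ observations has the law of $\widehat Q_k/Q_k-1$. If the median has relative error exceeding $\varepsilon\in(0,1)$ in absolute value, so do at least half of the forecasts. Markov's inequality gives
$$P\big(|\widetilde Q_{n+1}/Q_{n+1}-1|>\varepsilon\big)\le\frac2n\sum_{k=1}^nP\big(|\widehat Q_k/Q_k-1|>\varepsilon\big)\le2E\min\Big\{1,\frac{R_n}{n\varepsilon^2}\Big\}.$$
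Take $\varepsilon=Mn^{-1/2}(\log n)^{3/2}$. By Corollary 1, the upper limit in $n$ of the right side tends to zero as $M\to\infty$.

In case 3, $\sum_{t\le n}x_t^2\le n^{1+d}\sum_{j\ge1}j^{-1-d}x_{n+1-j}^2$. The last sum has the law of $Z$ in (A.14), whose finiteness did not use the growth condition. Hence $\sum_{t\le n}x_t^2=O_P(n^{1+d})=o_P(n^4)$. $\square$

## References

Aggarwal, V. (2026). Sharp minimax regret for infinite-memory logistic prediction. arXiv:2608.26515.

Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. *Proc. 23rd ACM Symposium on Theory of Computing*, 156–163.

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37, 1591–1646.

Baillie, R. T., Bollerslev, T. and Mikkelsen, H. O. (1996). Fractionally integrated generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 74, 3–30.

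Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35, 193–205.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31, 307–327.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.

Cover, T. M. (1991). Universal portfolios. *Math. Finance* 1, 1–29.

Davidson, J. (2004). Moment and memory properties of linear conditional heteroscedasticity models, and a new model. *J. Bus. Econom. Statist.* 22, 16–29.

Ding, Z. and Granger, C. W. J. (1996). Modeling volatility persistence of speculative returns: a new approach. *J. Econometrics* 73, 185–215.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50, 987–1007.

Gao, F., Li, W. V. and Wellner, J. A. (2010). How many Laplace transforms of probability measures are there? *Proc. Amer. Math. Soc.* 138, 4331–4344.

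Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 2451–2492.

Hazan, E., Singh, K. and Zhang, C. (2017). Learning linear dynamical systems via spectral filtering. *Advances in Neural Information Processing Systems* 30.

Kalai, A. and Vempala, S. (2002). Efficient algorithms for universal portfolios. *J. Mach. Learn. Res.* 3, 423–440.

Karpelevich, F. I. (1951). On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR Ser. Mat.* 15, 361–383.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Lee, S. and Noh, J. (2013). Quantile regression estimator for GARCH models. *Scand. J. Statist.* 40, 2–20.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Rashidinejad, P., Jiao, J. and Russell, S. (2020). SLIP: learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.

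Robinson, P. M. and Zaffaroni, P. (2006). Pseudo-maximum likelihood estimation of ARCH($\infty$) models. *Ann. Statist.* 34, 1049–1074.

Wang, G., Zhu, K., Li, G. and Li, W. K. (2022). Hybrid quantile estimation for asymmetric power GARCH models. *J. Econometrics* 227, 264–284.

Xiao, Z. and Koenker, R. (2009). Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. *J. Amer. Statist. Assoc.* 104, 1696–1712.

Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2016). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. arXiv:1610.07453. Published in *J. R. Stat. Soc. B* 80 (2018), 975–993.

Zhu, Q., Tan, S., Zheng, Y. and Li, G. (2023). Quantile autoregressive conditional heteroscedasticity. *J. R. Stat. Soc. B* 85, 1099–1127.
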